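# One Warm Start or Two? The Price of Removing the Inherent Error in Single-Loop Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop approximate implicit differentiation (AID) reaches stationarity at the rate $O(1/K)$. Single-loop iterative differentiation (ITD) can stall at an error of order $\kappa^2$, where $\kappa$ is the inner condition number. The two methods also differ in what they remember: AID passes two inner-level vectors to its next iteration, and ITD passes one. We ask whether the missing vector causes the error.

We consider all constant-coefficient methods that warm-start one inner vector and make a bounded number of gradient, Hessian-vector and Jacobian-vector calls per iteration. For a guarantee of the form $C\Delta/K+\epsilon$, where $\Delta$ is the initial objective gap, we prove that the best coefficient in this class is $C=\Theta(\kappa^6/\sqrt\epsilon)$. The inherent error can therefore be made arbitrarily small, but never zero. Balancing the two terms gives the rate $\kappa^4K^{-2/3}$, so the second vector of AID is necessary for its $1/K$ rate.

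## 1 Introduction

Hyperparameter tuning, data reweighting and architecture search all choose a variable $x$ according to the quality of a model $y$ trained with it. They lead to the bilevel problem

$$
\min_{x\in\mathbb R^m}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y). \tag{1}
$$

Throughout, $g(x,\cdot)$ is strongly convex with condition number at most $\kappa$, and $\Phi$ may be nonconvex.

Single-loop methods avoid solving the inner problem. They keep an estimate of $y^*(x)$ and improve it slightly whenever $x$ changes. Ji et al. (2022) analyzed the two standard examples, AID and ITD, and Zhou et al. (2026) sharpened both analyses. The latter bound the average of $\|\nabla\Phi(x_k)\|^2$ over $K$ iterations by $O(\kappa^5/K)$ for AID and by $O(\kappa^3/K+\kappa^2)$ for ITD. A lower bound of Ji et al. shows that the *inherent error* $\kappa^2$ does occur for ITD.

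That lower bound concerns one update formula. There is also a structural difference between the two algorithms: AID warm-starts both $y$ and the solution $v$ of a linear system, whereas ITD warm-starts only $y$. This suggests a question: *can a better formula remove the inherent error without a second warm start, and at what cost in speed?*

We answer it with matching bounds in both $\kappa$ and the target error $\epsilon$. The contributions are as follows.

- **A lower bound for all one-vector methods.** For any fixed number of oracle calls per iteration, an inherent error $\epsilon$ forces the rate coefficient $\Omega(\kappa^6/\sqrt\epsilon)$. This holds for every $\epsilon$ below a constant multiple of $\kappa^2$, and for arbitrary signs and sizes of the method's coefficients (Theorems 5.7 and 5.8).
- **A matching upper bound.** A gradient-norm penalty iteration with two stepsizes attains the coefficient $O(\kappa^6/\sqrt\epsilon)$ from every starting point. It has the state of ITD and the per-iteration oracle cost of AID (Theorem 5.3).
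- **An explanation of the ITD error.** If $f$ influences $y$ only through $x$, a one-vector method has inherent error $\Omega(\kappa^2)$, whatever hypergradient estimator it uses (Proposition 5.10).

## 2 Related Work

**Table 1.** Single-loop methods with $O(1)$ oracle calls per iteration. The last column counts iterations to reach $\|\nabla\Phi\|^2\le\epsilon$, per unit of initial objective gap.

| Method | Inner vectors kept | Convergence bound | Iterations |
|---|---|---|---|
| AID (Zhou et al., 2026) | 2 | $O(\kappa^5/K)$ | $O(\kappa^5\epsilon^{-1})$ |
| AID with projected $v$ (Ying et al., 2026) | 2 | $O(\kappa^4/K)$ | $O(\kappa^4\epsilon^{-1})$ |
| ITD (Zhou et al., 2026) | 1 | $O(\kappa^3/K+\kappa^2)$ | may never succeed |
| Algorithm 1 (this paper) | 1 | $O(\kappa^6/(\sqrt\epsilon K)+\epsilon)$ | $O(\kappa^6\epsilon^{-3/2})$ |
| Lower bound (this paper) | 1 | coefficient $\Omega(\kappa^6/\sqrt\epsilon)$ | $\Omega(\kappa^6\epsilon^{-3/2})$ |

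**Lower bounds in bilevel optimization.** Shaban et al. (2019) and Ji et al. (2022) give problems on which truncated differentiation does not reach stationarity. These examples address particular estimators. For unrestricted deterministic algorithms, Chen, Ji and Zhang (2026) prove an $\Omega(\kappa^{5/2}\epsilon^{-1})$ oracle lower bound and record an $\widetilde O(\kappa^{7/2}\epsilon^{-1})$ upper bound, in our convention for $\epsilon$. A lower bound of order $\epsilon^{-3/2}$ must therefore use the structure of the method. Grazzi et al. (2023) dispense with warm starts in a stochastic setting by using inner loops that grow with the accuracy. To our knowledge, no polynomial separation between one and two warm starts was known.

**Penalty-based bilevel optimization.** The penalty $\|\nabla_yg\|^2$ in Algorithm 1 was used by Mehra and Hamm (2021). Shen, Xiao and Chen (2023) obtain complexities of order $\epsilon^{-3/2}$ for penalty reformulations. Chen, Ma and Zhang (2025) reach $\widetilde O(\epsilon^{-1})$ with a value-function penalty and inner loops. We do not claim the penalty or the exponent $3/2$ in the upper bound as new. Our upper bound supplies the dependence on $\kappa$ that matches the lower bound.

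**Methods with a restricted state.** The closest results in spirit come from other fields. Sundararajan, Van Scoy and Lessard (2019, Corollary 6) show that one state vector per agent is insufficient for a class of time-invariant distributed methods. Ryu (2020) and Malitsky and Tam (2023) determine the minimal state of resolvent splittings. These results decide whether exact convergence is possible, and ours also quantifies the cost of approximate convergence. Representing a constant-coefficient method by polynomials follows Arjevani et al. (2016). Chebyshev arguments for lower bounds are classical (Nemirovsky, 1992).

## 3 Algorithms

Write $z=(x,y)$, and mark the next iterate by a superscript $+$.

### 3.1 AID-based and ITD-based Algorithms

Both algorithms first set $y^+=y-\alpha\nabla_yg(x,y)$. ITD continues with

$$
x^+=x-\beta\big(\nabla_xf(x,y^+)-\alpha\nabla^2_{xy}g(x,y)\nabla_yf(x,y^+)\big).
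$$

AID keeps an additional vector $v\in\mathbb R^n$ and continues with

$$
\begin{aligned}
v^+&=v-\eta\big(\nabla_y^2g(x,y^+)v-\nabla_yf(x,y^+)\big),\\
x^+&=x-\beta\big(\nabla_xf(x,y^+)-\nabla^2_{xy}g(x,y^+)v^+\big).
\end{aligned}
$$

### 3.2 One-Vector Algorithms

**Definition 3.1.** A *one-vector method with $N$ calls* maps $z$ to $z^+$ as follows. For $j=1,\dots,N$, it forms a query point and a direction

$$
z^j=z+\sum_{i<j}a_{ji}o^i,\qquad u^j=(u^j_x,u^j_y)=\sum_{i<j}a'_{ji}o^i .
$$

It then computes an output $o^j\in\mathbb R^m\times\mathbb R^n$ of one of the types

$$
\begin{gathered}
(\nabla_xf(z^j),0),\quad (0,\nabla_yf(z^j)),\quad (0,\nabla_yg(z^j)),\quad (\nabla_xg(z^j)-\nabla_xg(z),0),\\
(0,\nabla_y^2g(z^j)u^j_y),\quad (\nabla^2_{xy}g(z^j)u^j_y,0),\quad (0,\nabla^2_{xy}g(z^j)^\top u^j_x).
\end{gathered}
$$

Finally, $z^+=z^{N+1}=z+\sum_{i\le N}a_{N+1,i}o^i$. The types and the real coefficients are the same for all iterations, problems and dimensions. They may be tuned to $\kappa$, the accuracy and the horizon.

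Note that $z^1=z$. ITD is a one-vector method with four calls. The class also contains ITD with any fixed number of inner steps, AID with a cold-started linear system, and their finite-difference and extragradient variants.

Constant coefficients are what make "single-loop" a mathematical restriction. A schedule could freeze $x$ for many iterations and thereby run an inner loop.

### 3.3 Penalty-based Algorithm

> **Algorithm 1: Single-loop penalty algorithm**
>
> **Input:** $\alpha,\beta,\delta>0$ and $z_0=(x_0,y_0)$. For $k=0,1,\dots$:
>
> 1. Compute $r_k=\nabla_yg(z_k)$.
> 2. Set $y_{k+1}=y_k-\alpha\big(\nabla_y^2g(z_k)r_k+\delta\nabla_yf(z_k)\big)$.
> 3. Set $x_{k+1}=x_k-\beta\big(\nabla^2_{xy}g(z_k)r_k+\delta\nabla_xf(z_k)\big)$.

This is a one-vector method with five calls. It performs gradient descent with two stepsizes on

$$
W(z)=\delta f(z)+\tfrac12\|\nabla_yg(z)\|^2 .
$$

The vector $-r_k/\delta$ plays the role of $v$. Thus $v$ is stored in a small displacement of $y_k$ from $y^*(x_k)$.

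## 4 Definitions and Assumptions

We work under the assumptions of Zhou et al. (2026).

**Assumption 4.1.** The function $g$ is twice continuously differentiable, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

**Assumption 4.2.** The Lipschitz constant of $f$ is at most $M$. Those of $\nabla f$ and $\nabla g$ are at most $L$. Those of $\nabla^2_{xy}g$ and $\nabla_y^2g$ are at most $\rho$.

**Condition-number convention.** We normalize $L=M=\rho=1$, so $\mu=1/\kappa$, and assume $\kappa\ge32$. Other fixed positive values affect only constants, because scalar multiples of $f$ and $g$ can be absorbed into Definition 3.1. A problem satisfying both assumptions is *admissible*. The inner error is $e_k=\|y_k-y^*(x_k)\|$.

**Definition 4.3.** A method has the *guarantee $(C,\epsilon)$* if there is a finite-valued function $E$ such that

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{C\Delta+E(R)}{K}+\epsilon
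$$

for every $K\ge1$, every admissible problem, and every start with $\Phi(x_0)-\inf\Phi\le\Delta$ and $e_0\le R$.

The function $E$ may depend arbitrarily on the method and on $\kappa$. A lower bound on $C$ therefore cannot be explained by an initial transient. The analysis of Zhou et al. gives AID, started with $v=0$, the guarantee $(O(\kappa^5),0)$.

**Definition 4.4.** A method has *tracking radius* $R_\star$ if for each $R$ there is an integer $k(R)$ such that, on every admissible problem, $e_0\le R$ implies $\min_{k\le k(R)}e_k\le R_\star$.

## 5 Main Results

### 5.1 Challenges in the Analysis and Our Approach

A scalar calculation suggests the answer. Run Algorithm 1 on $f=py$ and $g=\frac h2y^2-bxy$, where $h$ is of order $\mu$. The slope of $\Phi$ is $s=bp/h$.

- If $b=0$, the inner variable rests at $-\delta p/h^2$. An inner error of order $\delta\kappa^2$ can change a hypergradient by order $\delta\kappa^4$. Accuracy therefore calls for $\delta\lesssim\sqrt\epsilon/\kappa^4$.
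- If $b$ is of order one, a trajectory with constant residual moves $x$ by $-\delta s/(\beta^{-1}+b^2/(\alpha h^2))$ per iteration. For $\alpha=O(1)$, the effective stepsize is $O(\delta/\kappa^2)$, however large $\beta$ is.

Together these give an effective stepsize of order $\sqrt\epsilon/\kappa^6$.

The difficulty is to show that no other formula does better. A method could extrapolate to cancel the displacement, predict the motion of $y^*$, or decode $y^*$ and $v$ from its state with very large coefficients.

We handle these possibilities together. On a quadratic inner problem, the method moves $x$ according to finitely many spectral moments. Suppose one of its queries estimates $y^*$ accurately, both at rest and in uniform motion. From the two resulting error polynomials, we construct a second problem with the same moments and a much larger slope. The method moves equally slowly on that problem. If instead no query estimates $y^*$ accurately, we change $g$ near the solution set, where the method never looks.

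### 5.2 Convergence Analysis of the Penalty Algorithm

**Proof Sketch:** 1) The inner error becomes small while $x$ moves little (Lemma 5.1). 2) From then on, the decrease of $W$ controls the hypergradient (Lemma 5.2). 3) Summing gives Theorem 5.3.

In this subsection, the problem is admissible, $0<\epsilon\le\kappa^2$, and

$$
\alpha=\frac14,\qquad \beta=\frac1{64\kappa^2},\qquad \delta=\frac{\sqrt\epsilon}{48\kappa^4}. \tag{2}
$$

**Lemma 5.1.** If $e_0\le R$, there is an index $k_0\le8\sqrt\kappa R/\delta$ such that $\|x_{k_0}-x_0\|\le R/\sqrt\kappa$ and

$$
e_k\le6\kappa^2\delta,\qquad \|r_k\|^2\le32\kappa^3\delta^2\qquad\text{for all }k\ge k_0 .
$$

**Lemma 5.2.** For $k\ge k_0$,

$$
\|\nabla\Phi(x_k)\|^2\le\frac{512\kappa^2}{\delta^2}\big(W(z_k)-W(z_{k+1})\big)+\frac\epsilon2 .
$$

**Theorem 5.3.** Algorithm 1 with the parameters (2) has tracking radius $1/\kappa$. If $\Phi(x_0)-\inf\Phi\le\Delta$ and $e_0\le R$, then for every $K\ge1$,

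$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{2^{16}\kappa^6(\Delta+\sqrt\kappa R+1)}{\sqrt\epsilon\,K}+\frac\epsilon2 .
$$

### 5.3 Lower Bound for One-Vector Algorithms

**Proof Sketch:** 1) We describe an arbitrary method on quadratic inner problems (Lemma 5.4). 2) We show that it either descends too slowly or queries too far from the inner solution (Lemma 5.6). 3) Each alternative yields an admissible hard problem (Theorem 5.7).

Fix a method with $N$ calls. With a sufficiently large absolute constant $c_0$, put

$$
\nu=3N+1,\qquad \Gamma=c_0\,\nu^4e^{9\nu/\sqrt\kappa}.
$$

For fixed $N$, the number $\Gamma$ is bounded independently of $\kappa$. Given $0<\epsilon\le\kappa^2\Gamma^{-10}$, define

$$
d=\Gamma\mu^2\sqrt\epsilon,\qquad \tau=\Gamma^{13}\mu^6\epsilon^{3/2}. \tag{3}
$$

A *test problem* has $x\in\mathbb R$ and

$$
f=p^\top y,\qquad g=\tfrac12y^\top Hy-x\,b^\top y,
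$$

where $H=\operatorname{diag}(h_i)$, $h_i\in[2\mu,\frac14]$ and $\|b\|\le\frac14$. Its *solution line* is $\{(x,xH^{-1}b):x\in\mathbb R\}$. Its hyper-objective is linear, with *slope* $s=b^\top H^{-1}p$. We make the hyper-objective bounded in the final step.

The *residual* of a state is $r=Hy-xb$, and every vector is the residual of some state. The *moments of $b$, $r$ and $p$* are, respectively,

$$
b^\top H^lb,\qquad b^\top H^lr,\qquad b^\top H^lp\qquad(0\le l<N).
$$

**Lemma 5.4.** On every test problem, for $1\le j\le N+1$,

$$
x^j-x=\xi_j,\qquad y^j-y=-A_j(H)r-B_j(H)p+q_j(H)b. \tag{4}
$$

Here $A_j,B_j,q_j$ are polynomials of degree less than $N$, and $A_j,B_j$ depend only on the method. The number $\xi_j$ and the coefficients of $q_j$ are linear forms in the moments of $r$ and $p$. The coefficients of these linear forms are fixed polynomials in the moments of $b$.

We omit the index when $j=N+1$. Call a state a *drift* if

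$$
-A(H)r-B(H)p+q(H)b=\xi H^{-1}b. \tag{5}
$$

Equivalently, $r^+=r$. From a drift, every iteration translates the state and all query points by $\xi(1,H^{-1}b)$. We call $\xi$ its *velocity*.

**Definition 5.5.** A trajectory on a test problem is *slow* if:

- $\|p\|\le1/\Gamma$;
- $e_k$ is nondecreasing;
- each of $p^\top y^*(x_k),\ p^\top y_k^1,\dots,\ p^\top y_k^N$ changes by at most $\tau$ per iteration.

In particular, a drift with $\|p\|\le1/\Gamma$ and $|s\xi|\le\tau$ generates a slow trajectory. The next lemma is the main step.

**Lemma 5.6.** At least one of the following holds.

**(I)** Some test problem with $|s|>\sqrt\epsilon$ has a slow trajectory.

**(II)** For each $j\le N$, some test problem has a slow trajectory whose $j$th query is at distance at least $d$ from the solution line in every iteration.

**Theorem 5.7.** Let $0<\epsilon\le\kappa^2\Gamma^{-10}$. For every one-vector method with $N$ calls, there is a number $R$ with the following property. For every $\Delta\ge1$, there are an admissible problem with $\sup\Phi-\inf\Phi\le\Delta$ and a start with $e_0=R$ such that

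$$
\|\nabla\Phi(x_k)\|^2>\epsilon\quad\text{and}\quad e_k\ge R
\qquad\text{for all }\ 0\le k\le\frac{\kappa^6\Delta}{\Gamma^{14}\epsilon^{3/2}} .
$$

The problem has dimension $O(N^2)$.

The radius $R$ does not depend on $\Delta$. Moreover, the start is at least as accurate as every later inner iterate in this range. Combining the upper and lower bounds answers our question.

**Theorem 5.8.** Let $N\ge5$ and $0<\epsilon\le\frac12\kappa^2\Gamma^{-10}$.

**(a)** Let $C^*(\epsilon)$ be the infimum of all $C$ for which some one-vector method with $N$ calls has the guarantee $(C,\epsilon)$. Then

$$
\Gamma^{-15}\frac{\kappa^6}{\sqrt\epsilon}\ \le\ C^*(\epsilon)\ \le\ 2^{16}\frac{\kappa^6}{\sqrt\epsilon}.
$$

**(b)** No one-vector method, with any number of calls, has a guarantee $(C,0)$ with $C<\infty$.

**(c)** Fix $N$ and consider the methods with tracking radius $1/\kappa$. For objective gap at most $\Delta$, where $\Delta\ge1$, and starts with $e_0\le1/\kappa$, their optimal worst-case number of iterations to reach $\|\nabla\Phi(x_k)\|^2\le\epsilon$ is

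$$
\Theta\big(\kappa^6\Delta\,\epsilon^{-3/2}\big).
$$

**Remark 5.9.** For $\Delta=1$, the two terms of the optimal guarantee balance at order $\kappa^4K^{-2/3}$. Part (a) also shows how many extra calls are needed to replace the second vector. To keep $C$ bounded as $\epsilon\to0$, one needs $\log\Gamma\ge(\frac1{30}-o(1))\log(1/\epsilon)$. This forces $N=\Omega(\sqrt\kappa\log(1/\epsilon))$, the length of a full accelerated inner solve.

Algorithm 1 feeds $\nabla_yf$ directly into the inner update. This feature is necessary. If $f$ influences $y^+$ only through $x$, as in ITD, then $B\equiv0$ in (4), and the following applies.

**Proposition 5.10.** If $B\equiv0$, there is an admissible problem with bounded $\Phi$ on which the method has a fixed point with $y=y^*(x)$ and $\|\nabla\Phi(x)\|^2=\kappa^2\Gamma^{-8}$.

## 6 Conclusion

The error $\kappa^2$ of single-loop ITD can be reduced to any $\epsilon>0$ without enlarging its state. The optimal price is a rate coefficient of order $\kappa^6/\sqrt\epsilon$. A $1/K$ guarantee with no error requires a second warm start, as in AID. These statements concern the deterministic, constant-coefficient methods of Definition 3.1. They do not cover adaptive rules or stepsize schedules, and the dependence on $N$ has not been optimized.

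## References

- Y. Arjevani, S. Shalev-Shwartz and O. Shamir (2016). On lower and upper bounds in smooth and strongly convex optimization. *JMLR* 17.
- L. Chen, K. Ji and J. Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- L. Chen, Y. Ma and J. Zhang (2025). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.
- S. Ghadimi and M. Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- R. Grazzi, M. Pontil and S. Salzo (2023). Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *JMLR* 24.
- K. Ji, M. Liu, Y. Liang and L. Ying (2022). Will bilevel optimizers benefit from loops. arXiv:2205.14224.
- Y. Malitsky and M. K. Tam (2023). Resolvent splitting for sums of monotone operators with minimal lifting. *Mathematical Programming* 201.
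- A. Mehra and J. Hamm (2021). Penalty method for inversion-free deep bilevel optimization. *ACML*.
- A. S. Nemirovsky (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.
- T. J. Rivlin (1990). *Chebyshev Polynomials*, 2nd edition. Wiley.
- E. K. Ryu (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming* 182.
- A. Shaban, C.-A. Cheng, N. Hatch and B. Boots (2019). Truncated back-propagation for bilevel optimization. arXiv:1810.10667.
- H. Shen, Q. Xiao and T. Chen (2023). On penalty-based bilevel gradient descent method. arXiv:2302.05185.
- A. Sundararajan, B. Van Scoy and L. Lessard (2019). A canonical form for first-order distributed optimization algorithms. arXiv:1809.08709.
- J. Ying, G. Wu and Y. Liao (2026). Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.
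- Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai and H. Ye (2026). Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.

## Appendix A. Proofs for the penalty algorithm

Write $H=\nabla_y^2g(z)$, $J=\nabla^2_{xy}g(z)$, $r=\nabla_yg(z)$, and

$$
\overline\nabla(z)=\nabla_xf(z)-JH^{-1}\nabla_yf(z).
$$

By the implicit function theorem, $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\overline\nabla(x,y^*(x))$; see Ghadimi and Wang (2018). Hence $\|\nabla\Phi\|\le2\kappa$. Changing the four quantities in $\overline\nabla$ one at a time gives

$$
\|\overline\nabla(z)-\nabla\Phi(x)\|\le(1+\kappa+\kappa^2+\kappa)\,e\le4\kappa^2e,
\qquad e=\|y-y^*(x)\|. \tag{6}
$$

### A.1 Proof of Lemma 5.1

Let $V(x,y)=g(x,y)-g(x,y^*(x))$. Smoothness and strong convexity give

$$
\tfrac\mu2e^2\le V\le\tfrac12e^2,\qquad 2\mu V\le\|r\|^2\le2V. \tag{7}
$$

First consider the change in $y$. We have $\|Hr\|^2\le r^\top Hr$ and $\delta\|r\|\le\frac14r^\top Hr+\kappa\delta^2$. Therefore

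$$
\begin{aligned}
g(x,y^+)-g(x,y)
&\le-\tfrac14r^\top Hr+\tfrac14\delta\|r\|+\tfrac1{16}\big(r^\top Hr+\delta^2\big)\\
&\le-\tfrac\mu8\|r\|^2+\tfrac12\kappa\delta^2 .
\end{aligned}
$$

Next consider the change in $x$. For $x'$ on the segment from $x$ to $x^+$,

$$
\begin{aligned}
\|\nabla_xV(x',y^+)\|&=\|\nabla_xg(x',y^+)-\nabla_xg(x',y^*(x'))\|\\
&\le\kappa\|r\|+\|y^+-y\|+\kappa\|x^+-x\|\le2\kappa(\|r\|+\delta).
\end{aligned}
$$

Moving $x$ thus increases $V$ by at most $2\kappa\beta(\|r\|+\delta)^2\le\frac\mu{16}(\|r\|^2+\delta^2)$. Adding the two estimates gives

$$
V_{k+1}\le V_k-\tfrac\mu{16}\|r_k\|^2+\kappa\delta^2
\le\big(1-\tfrac{\mu^2}8\big)V_k+\kappa\delta^2 . \tag{8}
$$

Let $k_0$ be the first index with $V_k\le16\kappa^3\delta^2$, or $\infty$ if there is none. By (8), this inequality persists once it holds. Then (7) gives the stated bounds for $k\ge k_0$.

For $k<k_0$, (7) gives $\|r_k\|^2>32\kappa^2\delta^2$. Hence (8) implies $V_k-V_{k+1}\ge\frac\mu{32}\|r_k\|^2$, and

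$$
\sqrt{V_k}-\sqrt{V_{k+1}}\ge\frac{\mu\|r_k\|^2}{64\sqrt{V_k}}\ge\frac{\mu\sqrt{2\mu}}{64}\|r_k\| .
$$

Since $\sqrt{V_0}\le R/\sqrt2$, we obtain $\sum_{k<k_0}\|r_k\|\le32\kappa^{3/2}R$. Each term is at least $4\kappa\delta$, so $k_0\le8\sqrt\kappa R/\delta$. Finally,

$$
\|x_{k_0}-x_0\|\le2\beta\sum_{k<k_0}\|r_k\|\le R/\sqrt\kappa. \qquad\blacksquare
$$

### A.2 Proof of Lemma 5.2

The Jacobian of $z\mapsto r$ has norm at most $1$ and is $\sqrt2$-Lipschitz. For $k\ge k_0$ we have $\|r_k\|\le1$. Consequently, for every $z$,

$$
\|\nabla W(z)-\nabla W(z_k)\|\le(\delta+1+\sqrt2\|r_k\|)\|z-z_k\|\le4\|z-z_k\|.
$$

Integrating along the step gives

$$
W(z_k)-W(z_{k+1})\ge\frac18\|\nabla_yW(z_k)\|^2+\frac1{128\kappa^2}\|\nabla_xW(z_k)\|^2 .
$$

The identity $\delta\overline\nabla=\nabla_xW-JH^{-1}\nabla_yW$ now yields

$$
\delta^2\|\overline\nabla(z_k)\|^2\le256\kappa^2\big(W(z_k)-W(z_{k+1})\big).
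$$

By (6) and Lemma 5.1, $\|\overline\nabla(z_k)-\nabla\Phi(x_k)\|\le24\kappa^4\delta=\sqrt\epsilon/2$. Hence $\|\nabla\Phi(x_k)\|^2\le2\|\overline\nabla(z_k)\|^2+\epsilon/2$, which proves the lemma. $\blacksquare$

### A.3 Proof of Theorem 5.3

The tracking claim follows from Lemma 5.1 and $6\kappa^2\delta\le1/\kappa$.

The iterations before $k_0$ contribute at most $4\kappa^2k_0\le32\kappa^{5/2}R/\delta$ to the sum of squared hypergradients. Also $\Phi(x_{k_0})-\inf\Phi\le\Delta+2\sqrt\kappa R$. If $K>k_0$, Lemma 5.1 gives

$$
\begin{aligned}
W(z_{k_0})-W(z_K)&\le\delta\big(\Delta+2\sqrt\kappa R+12\kappa^2\delta\big)+16\kappa^3\delta^2\\
&\le\delta\big(\Delta+2\sqrt\kappa R+1\big).
\end{aligned}
$$

Summing Lemma 5.2 therefore gives, for every $K$,

$$
\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le\frac{1056\kappa^2}{\delta}\big(\Delta+\sqrt\kappa R+1\big)+\frac{K\epsilon}2 .
$$

Substitute (2) and use $1056\cdot48<2^{16}$. $\blacksquare$

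## Appendix B. Proofs of the lower bounds

### B.1 An auxiliary lemma

**Lemma B.1.**

**(a)** If $\deg A<N$ and $|1-hA(h)|\le1$ on $[2\mu,\frac14]$, then $|A(h)-A(0)|\le\Gamma h$ on $[0,\frac14]$.

**(b)** There are nodes $h_1,\dots,h_\nu\in[2\mu,\frac14]$, avoiding any prescribed finite set, and weights $\lambda_i$ such that

$$
h_i\le\Gamma\mu,\qquad \sum_i|\lambda_i|\le\Gamma,\qquad \sum_i\lambda_iP(h_i)=P(0)\quad\text{whenever }\deg P\le3N. \tag{9}
$$

*Proof.* We use two classical inequalities (Rivlin, 1990). Suppose $\deg P\le k$ and $|P|\le1$ on $[a,a']$. Markov's inequality states that $|P'|\le2k^2/(a'-a)$ on this interval. Chebyshev's inequality states that, outside it, $|P|$ is at most the absolute value of the Chebyshev polynomial $T_k$ rescaled to $[a,a']$. If $a>0$ and $\omega=\sqrt{a/a'}\le\frac12$, that value on $[0,a]$ is at most

$$
T_k\Big(\frac{a'+a}{a'-a}\Big)\le\Big(\frac{1+\omega}{1-\omega}\Big)^k\le e^{3k\omega}.
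$$

(a) Let $P(h)=1-hA(h)$. Chebyshev's inequality gives $|P|\le e^{9N/\sqrt\kappa}$ on $[0,\frac14]$. Applying Markov's inequality twice gives $|P''|\le64N^4e^{9N/\sqrt\kappa}$ there. The claim follows from Taylor's formula, because

$$
h\,|A(h)-A(0)|=|P(h)-P(0)-hP'(0)|.
$$

(b) Take the $\nu$ extreme points of $T_{\nu-1}$ rescaled to $[2\mu,\min\{2\nu^2\mu,\frac14\}]$. Here $\omega=\max\{1/\nu,\sqrt{8/\kappa}\}\le\frac12$. Let $\lambda_i$ be the values at $0$ of the Lagrange basis polynomials, so that the identity in (9) holds.

The signs of the $\lambda_i$ alternate. Hence $\sum_i|\lambda_i|$ equals the absolute value at $0$ of the rescaled $T_{\nu-1}$, which is at most $e^{3+9\nu/\sqrt\kappa}<\Gamma$. The weights depend continuously on the nodes, so a small perturbation within the interval avoids the prescribed set. $\blacksquare$

### B.2 Proof of Lemma 5.4

We show by induction that $o^j$ has the form of the right-hand sides of (4), with degrees at most $j-1$.

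If this holds for the earlier outputs, then $z^j-z$ and $u^j$ have that form with degrees at most $j-2$. For $j=1$, both are zero. In the order of Definition 3.1, the possible outputs have components

$$
0,\quad p,\quad r+H(y^j-y)-(x^j-x)b,\quad -b^\top(y^j-y),\quad Hu^j_y,\quad -b^\top u^j_y,\quad -u^j_xb .
$$

Multiplication by $H$ raises the degree by one. Multiplication by $b^\top$ produces a linear form in the moments of $r$ and $p$, with coefficients polynomial in the moments of $b$. Multiplying such a scalar by $b$ contributes only to the term $q(H)b$.

This completes the induction. Taking linear combinations of the outputs proves (4). $\blacksquare$

### B.3 Proof of Lemma 5.6

Suppose both alternatives fail, and fix an index $j$ for which the trajectory in (II) does not exist. Then every drift with $\|p\|\le1/\Gamma$ and $|s\xi|\le\tau$ satisfies

$$
|s|\le\sqrt\epsilon\qquad\text{and}\qquad \operatorname{dist}(z^j,\text{solution line})<d. \tag{10}
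$$

Put $U(h)=1-hA_j(h)$ and $S=B_j$, so that $U(0)=1$. By Lemma 5.4, all $\xi_i$ and $q_i$ vanish whenever the moments of $r$ and $p$ vanish. This is the case, in particular, when $b=0$. We will repeatedly use $\mu\sqrt\epsilon\le\Gamma^{-5}$.

**Step 1: the inner update is stable.** Take a scalar test problem with $H=h$ and $b=p=0$. Its solution line is the $x$-axis, and

$$
y^+=(1-hA(h))y,\qquad y^j=U(h)y.
$$

Suppose $U(h)\ne0$ and $|1-hA(h)|\ge1$. Then the start $y_0=d/U(h)$ gives a slow trajectory with $|y_k^j|\ge d$ for all $k$, contrary to the choice of $j$.

Thus $|1-hA(h)|<1$ for all but finitely many $h\in[2\mu,\frac14]$. It follows that $A\not\equiv0$ and that Lemma B.1(a) applies. Fix nodes and weights as in (9), with $A(h_i)\ne0$ for every $i$. Except in Step 3, we now take $H=\operatorname{diag}(h_1,\dots,h_\nu)$.

**Step 2: $A$ is small at the nodes.** Let $\bar A=\max_i|A(h_i)|$ and $\theta_0=(\Gamma^3\mu\bar A)^{-1}$. Consider the data

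$$
b_i=1/\Gamma,\qquad p_i=\theta_0\lambda_ih_iA(h_i),\qquad r_i=-\theta_0\lambda_ih_iB(h_i).
$$

By (9), the moments of $r$ and $p$ vanish and $\|p\|\le1/\Gamma$. Since $A(H)r+B(H)p=0$, this is a drift with zero velocity. Its slope is $\theta_0A(0)/\Gamma$. By (10),

$$
|A(0)|\le\Gamma^4\mu\sqrt\epsilon\,\bar A\le\bar A/2.
$$

Lemma B.1(a) gives $\bar A\le|A(0)|+\Gamma^2\mu$. Therefore

$$
|A(h_i)|\le\Gamma^3\mu\qquad\text{for all }i. \tag{11}
$$

**Step 3: the query error at rest.** Define the polynomial

$$
D=UB+hSA,\qquad \deg D\le2N-1.
$$

Take the scalar test problem with $H=h_i$, $b=0$ and $p=1/\Gamma$. The residual $r=-B(h_i)p/A(h_i)$ gives a drift with zero velocity. By (4),

$$
y^j=\frac{U(h_i)r}{h_i}-S(h_i)p=-\frac{p\,D(h_i)}{h_iA(h_i)} .
$$

Now (10) and (11) imply

$$
|D(h_i)|\le\Gamma^5\mu^2d. \tag{12}
$$

**Step 4: the query error in motion.** Let $b=b_0(1,\dots,1)^\top$ and $p=ab$, with scalars $b_0$ and $a$. By Lemma 5.4,

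$$
r^+-r=H(y^+-y)-\xi b=\mathsf Mr+a\,\mathsf m,
$$

where the matrix $\mathsf M$ and the vector $\mathsf m$ are polynomial in $b_0$. At $b_0=0$, the matrix $\mathsf M=-HA(H)$ is invertible. We can therefore fix $b_0\in[1/\Gamma,2/\Gamma]$ for which $\mathsf M$ is invertible.

For every $a$ there is then a drift, and its residual, velocity and slope are linear in $a$. Since $s=ab_0^2\sum_i1/h_i$, we have $\|p\|\le\Gamma^2\mu|s|$.

Choose $a$ so that $s=2\sqrt\epsilon$. Then $\|p\|\le2\Gamma^{-3}$, so (10) forces $|s\xi|>\tau$. Multiplying $a$ by a suitable number of absolute value less than $1/3$, we obtain a drift with

$$
\xi=\frac{\tau}{6\sqrt\epsilon},\qquad |s|\le\sqrt\epsilon,\qquad \|p\|\le2\Gamma^{-3}. \tag{13}
$$

From now on, $a,p,r,q,\xi,s$ refer to this drift. Equation (5) becomes

$$
h_iA(h_i)r_i=b_0F(h_i),\qquad F(h)=h\big(q(h)-aB(h)\big)-\xi . \tag{14}
$$

This drift satisfies the hypotheses of (10). Hence $\|y^j-\sigma H^{-1}b\|\le d$ for some real $\sigma$. Multiplying the $i$th coordinate by $h_i$ and using (4), we get

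$$
|U(h_i)r_i+b_0Q(h_i)|\le h_id,\qquad Q(h)=h\big(q_j(h)-aS(h)\big)+x-\sigma .
$$

Both $F$ and $Q$ have degree at most $N$. Define $G=UF+hAQ$. Multiply the last inequality by $h_i|A(h_i)|/b_0$ and use (11) and (14). This gives

$$
\deg G\le2N,\qquad G(0)=-\xi,\qquad |G(h_i)|\le\Gamma^6\mu^3d. \tag{15}
$$

The two error polynomials satisfy the identity

$$
DF-BG=hA\,(SF-BQ). \tag{16}
$$

**Step 5: a steeper problem with the same moments.** Put $\theta=3\sqrt\epsilon/\xi$. By (3) and (13),

$$
\theta\mu^4d=18\,\Gamma^{-12}\le\Gamma^{-11}.
$$

Keep $H$, and define $\tilde b_i>0$, $\tilde p_i$ and $\tilde r_i$ by

$$
\begin{aligned}
\tilde b_i^2&=b_0^2+\theta\lambda_ih_i^2D(h_i),\\
\tilde p_i&=a\tilde b_i+\theta\lambda_ih_iG(h_i)/\tilde b_i,\\
A(h_i)\tilde r_i&=-B(h_i)\tilde p_i+q(h_i)\tilde b_i-\xi\tilde b_i/h_i .
\end{aligned} \tag{17}
$$

We first check the sizes. By (9) and (12),

$$
|\tilde b_i^2-b_0^2|\le\Gamma^8\theta\mu^4d\le\Gamma^{-3}\le b_0^2/2.
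$$

So $\tilde b_i$ is well defined and lies in $[b_0/2,3b_0/2]$. In particular, $\|\tilde b\|\le3\sqrt\nu/\Gamma\le\frac14$. By (13) and (15),

$$
\|\tilde p\|\le\tfrac32\|p\|+2\Gamma^9\theta\mu^4d\le3\Gamma^{-3}+2\Gamma^{-2}\le1/\Gamma .
$$

Next we compare the moments. Equations (14) and (17) give

$$
A(h_i)(\tilde b_i\tilde r_i-b_ir_i)=\theta\lambda_ih_i\,[DF-BG](h_i).
$$

By (16), the factor $A(h_i)$ cancels. Thus

$$
\begin{aligned}
\tilde b_i^2-b_i^2&=\theta\lambda_i\,[h^2D](h_i),\\
\tilde b_i\tilde p_i-b_ip_i&=\theta\lambda_i\,[ah^2D+hG](h_i),\\
\tilde b_i\tilde r_i-b_ir_i&=\theta\lambda_i\,[h^2(SF-BQ)](h_i).
\end{aligned} \tag{18}
$$

Each bracketed polynomial vanishes at $0$ and has degree at most $2N+1$. Multiply (18) by $h_i^l$, where $0\le l<N$, and sum over $i$. By (9), all three sums are zero.

The new data therefore have exactly the old moments. By Lemma 5.4, the method produces the same $q$ and $\xi$ on them. The last line of (17) is then the drift equation (5), so the new state is a drift with velocity $\xi$.

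Finally, divide the middle line of (18) by $h_i$ and sum. This gives

$$
\tilde s-s=\theta\,[ahD+G](0)=-\theta\xi=-3\sqrt\epsilon .
$$

Hence $2\sqrt\epsilon\le|\tilde s|\le4\sqrt\epsilon$ and $|\tilde s\xi|\le\frac23\tau$. This contradicts (10). $\blacksquare$

### B.4 Proof of Theorem 5.7

Fix the trajectories supplied by Lemma 5.6. They do not depend on $\Delta$. Put

$$
K=\frac{\Delta}{\Gamma\tau}=\frac{\kappa^6\Delta}{\Gamma^{14}\epsilon^{3/2}} .
$$

In case (I), use the single test problem. In case (II), use the direct sum of the $N$ test problems. Every output in Definition 3.1 splits over a direct sum, so the method follows the chosen trajectory in each summand.

In either case, write the resulting functions as $p^\top y$ and $g_0(x,y)$, and the inner solution as $y^\circ(x)$. Then $\|p\|^2\le N/\Gamma^2$, $\|\nabla^2g_0\|\le\frac12$ and $\nabla_y^2g_0\succeq2\mu I$. Let $R$ be the initial inner error. By slowness, the inner error never falls below $R$.

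**Bounding the objective.** Let $\mathcal S$ consist of the numbers $p^\top y^\circ(x_k)$ and $p^\top y_k^j$, for $k\le K$ and $j\le N$. By slowness, $\mathcal S$ is covered by $N+1$ intervals of length $NK\tau$. Choose $\psi:\mathbb R\to\mathbb R$ with

$$
\psi'(\sigma)=\max\{0,\ 1-\Gamma\operatorname{dist}(\sigma,\mathcal S)\}.
$$

Since $\Delta\ge1$,

$$
\sup\psi-\inf\psi\le(N+1)\big(NK\tau+2/\Gamma\big)\le\Delta/2 .
$$

The gradient of $\psi(p^\top y)$ has norm at most $\sqrt N/\Gamma\le\frac12$ and Lipschitz constant at most $N/\Gamma\le1$. It equals $p$ whenever $p^\top y\in\mathcal S$.

**Case (I).** Take $f=\psi(p^\top y)$ and $g=g_0$. This problem is admissible. All oracle outputs in iterations $k\le K$ are unchanged, so the trajectory is unchanged. Along it, $|\Phi'(x_k)|=|s|>\sqrt\epsilon$.

**Case (II).** Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the subspace $\{(x,y^\circ(x))\}$. Every query satisfies $\|\Pi z_k^j\|\ge d$, because of its component in the $j$th summand.

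Add one scalar outer variable $t$ and two scalar inner variables $u,w$. For $\zeta=(\zeta',u,w)$, define

$$
\Omega(\zeta)=uw\,\max\{0,1-\|\zeta\|^2\}^4 .
$$

This function is $C^3$. By the product and chain rules, the operator norms of its second and third derivatives are at most an absolute constant $c_1\ge1$, independent of the dimension. We take $c_0>32c_1$. Define

$$
\begin{aligned}
f&=\psi(p^\top y)+\tfrac12w,\\
g&=g_0(x,y)+\mu u^2+\mu w^2-\tfrac14tu+\frac{d^3}{c_1}\,\Omega\Big(\frac{(\Pi(x,y),u,w)}d\Big).
\end{aligned}
$$

Call the last term of $g$ the bump.

*Admissibility.* The Hessian of the bump has norm at most $d\le\mu$ and is $1$-Lipschitz. The quadratic part of $g$ has Hessian norm at most $\frac12$ and is $2\mu$-strongly convex in $(y,u,w)$. The bounds for $f$ follow from those for $\psi$. Thus the problem is admissible.

*Objective gap.* If an inner minimizer had $|w|>d$, the bump would vanish near it, and stationarity in $w$ would give $w=0$. Hence $|w^*|\le d$ for all $(x,t)$, and

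$$
\sup\Phi-\inf\Phi\le\Delta/2+d\le\Delta.
$$

*Trajectory.* Start with $t=u=w=0$. Without the bump, and with $p^\top y$ in place of $\psi(p^\top y)$, the problem is a direct sum. All outputs in its $(t,u)$ summand are zero, so $t$ and $u$ remain zero.

At every query of this trajectory, the bump and its first two derivatives vanish, since $\|\Pi z_k^j\|\ge d$. For $k\le K$, we also have $\psi'=1$ at every query. By induction over the calls, the method follows the same trajectory on $(f,g)$ for $k\le K$.

*Hypergradient.* At $t=0$, the inner minimizer is $(y^\circ(x),0,0)$, because $\nabla\Omega(0)=0$. In particular, $e_0=R$ and $e_k\ge R$.

At this minimizer, the Hessian of the bump has only its $uw$ entries, which equal $\gamma=d/c_1$. Implicit differentiation in $t$ gives $\partial_ty^*=0$ and

$$
\begin{pmatrix}2\mu&\gamma\\ \gamma&2\mu\end{pmatrix}
\begin{pmatrix}\partial_tu^*\\ \partial_tw^*\end{pmatrix}
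=\begin{pmatrix}1/4\\0\end{pmatrix}.
$$

Therefore, for every $x$,

$$
|\partial_t\Phi(x,0)|=\frac{\gamma}{8(4\mu^2-\gamma^2)}\ge\frac{d}{32c_1\mu^2}=\frac{\Gamma\sqrt\epsilon}{32c_1}>\sqrt\epsilon .
$$

This proves the hypergradient bound in case (II).

The proof of Lemma 5.6 uses only test problems of inner dimension at most $\nu$, so the lemma holds with that restriction. The total dimension is therefore $O(N^2)$. $\blacksquare$

### B.5 Proof of Theorem 5.8

**(a)** The upper bound is Theorem 5.3, with unused calls added if $N>5$.

For the lower bound, suppose a method has the guarantee $(C,\epsilon)$, and apply Theorem 5.7 with accuracy $2\epsilon$. Put $K=\kappa^6\Delta/(\Gamma^{14}(2\epsilon)^{3/2})$. The first $\lfloor K\rfloor+1$ iterates all have squared hypergradient greater than $2\epsilon$. The guarantee therefore implies

$$
\epsilon K\le C\Delta+E(R).
$$

Since $R$ does not depend on $\Delta$, we may divide by $\Delta$ and let $\Delta\to\infty$. This gives

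$$
C\ge\frac{\kappa^6}{2^{3/2}\Gamma^{14}\sqrt\epsilon}\ge\frac{\kappa^6}{\Gamma^{15}\sqrt\epsilon}.
$$

This argument applies to every $N\ge1$.

**(b)** A guarantee $(C,0)$ implies $(C,\epsilon)$ for every $\epsilon>0$. This contradicts the last inequality as $\epsilon\to0$.

**(c)** Theorem 5.3 gives the upper bound. For the lower bound, take a method with tracking radius $1/\kappa$, and let $R$ be its radius from Theorem 5.7. Apply that theorem with a gap so large that its range of iterations includes $k(R)$. Then

$$
R\le\min_{k\le k(R)}e_k\le1/\kappa.
$$

The same $R$ serves for every $\Delta\ge1$. Hence all the hard starts satisfy $e_0\le1/\kappa$, and Theorem 5.7 gives the claimed bound. $\blacksquare$

### B.6 Proof of Proposition 5.10

Take the nodes and weights of Lemma B.1(b), and set

$$
b_i=1/\Gamma,\qquad p_i=\kappa\Gamma^{-3}\lambda_ih_i,\qquad x=0,\qquad y=0 .
$$

Then $r=0$. By (9), $\|p\|\le1/\Gamma$ and the moments of $p$ vanish. Since $B\equiv0$, Lemma 5.4 shows that this state is a fixed point. Its slope is

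$$
s=\kappa\Gamma^{-4}\sum_i\lambda_i=\kappa\Gamma^{-4}.
$$

Replace $p^\top y$ by $\psi(p^\top y)$ as in Section B.4, using the finite set $\mathcal S=\{0,p^\top y^1,\dots,p^\top y^N\}$. The problem becomes admissible and $\Phi$ becomes bounded. The oracle outputs and the slope at the fixed point are unchanged. $\blacksquare$
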